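# A Sharp Batch-Size Barrier for the Natural Primal-Dual Hybrid Gradient Method with Exact Linear Solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Osher and Li proved that their Natural Primal-Dual Hybrid Gradient (NPDG) flow for divergence-form elliptic equations converges linearly, up to the approximation error of the basis. We determine how far this guarantee extends to the sampled algorithm for $-\nabla\cdot(A\nabla u)=0$. We use the preconditioner $\sqrt A\nabla$ of their analysis, exact linear solves, and one batch of $N$ interior and at most $N$ boundary nodes per iteration. Nodes and hyperparameters are chosen independently of $A$. Once the tangent spaces interpolate every batch, the iterates do not depend on $A$ at all. We deduce that the best worst-case $H^1$ error over $C^r$ coefficients on the ball has exact order $N^{-r/d}$, whatever the number of iterations. Here "best" ranges over all analytic trial spaces, all test spaces containing a cutoff multiple of the trial space, and all sampling densities. For fully trained tanh and softplus networks with at least two hidden layers and generic initialization and step sizes, the independence of $A$ sets in at width of order $d+\sqrt{dN}$. At fixed depth and with polynomially bounded weights, the lower bound then holds at every width, up to a logarithm.

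**Keywords:** Deep learning for solving PDEs; Natural gradient; Primal-Dual Hybrid Gradient algorithm; Lower bounds; Batch size; Hermite interpolation.

## 1 Introduction

Neural network solvers for partial differential equations (PDEs) are often limited by their optimizers. Natural gradients (Amari, 1998; Müller and Zeinhofer, 2023) address this by preconditioning with a Gram matrix that reflects the differential operator. The NPDG method of Liu, Osher and Li (2026) combines this idea with the weak formulation and with the primal-dual algorithm of Chambolle and Pock (2011).

Their strongest guarantee concerns equations in divergence form (Section 3.2.2 of their paper). With exact integrals and suitable linear trial and test spaces, the error of the NPDG flow decays exponentially to the level of the approximation error. A larger basis therefore gives a better answer. The algorithm, however, replaces every integral by a sum over a batch that is redrawn at each iteration. One might expect resampling to average out the quadrature error, so that a large basis and a long run give high accuracy at a fixed batch size. We prove that this is false when the natural gradients are computed exactly.

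To explain the main idea, consider
$$-\nabla\cdot(A\nabla u)=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega. \tag{1}$$
With the preconditioner $\sqrt A\nabla$, each natural gradient solves a weighted least squares problem, and $A$ appears only in the weights. If the model can fit the batch exactly, the weights have no effect. A large model therefore ignores the coefficient, while a small model cannot represent the solution. The work lies in showing that there is no useful model in between.

For linear models we prove this in sharp form. Let $\Omega$ be the unit ball of $\mathbb R^d$, $d\ge2$, and let $g=x_1$. For an integer $r\ge1$, let $\mathcal A^r$ be the set of symmetric fields with $\|A-I\|_{C^r}\le\frac12$, and let $u_A$ solve (1). For $N\ge\binom{d+5}{d}$ and **every** number $n\ge1$ of iterations,
$$cN^{-r/d}\ \le\ \inf\ \sup_{A\in\mathcal A^r}\mathbb E\,\|\nabla u_{\theta^n}-\nabla u_A\|_{L^2}\ \le\ CN^{-r/d}. \tag{2}$$
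The constants depend only on $d$ and $r$. The infimum runs over the analytic linear designs of Section 3.2, which allow any number of basis functions, any step sizes and any sampling density. One iteration attains the upper bound. Pooling the same $nN$ evaluations of $A$ into one well-chosen batch would give the rate $(nN)^{-r/d}$.

For deep tanh and softplus networks of width $h$ with $N_b$ boundary nodes, we prove that the whole trajectory is independent of $A$ when
$$N+N_b\le h\left\lfloor \frac h{d+1}\right\rfloor, \tag{3}$$
provided the initialization and the step sizes are generic. All parameters are trained, and no infinite-width limit is taken. In Section 5 this yields a relative error of at least $1/\sqrt7$ for a constant coefficient and a quadratic solution.

These results are consistent with the theorems of Liu, Osher and Li, which use exact integrals, and with their experiments, which stop the linear solver early.

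### 1.1 Related references

Rivera et al. (2022) showed that neural variational methods can overfit a fixed quadrature rule, and proposed Monte Carlo integration as one remedy. Langer (2026) proved non-uniqueness of minimizers for losses built on finitely many measurements. Our bounds concern the trajectory of an algorithm that keeps drawing new nodes.

The closest work is that of Goldshlager, Hu and Lin (2025a). They show that block Kaczmarz iterations on an inconsistent system converge in mean to a reweighted least squares solution, and they construct systems with arbitrarily large bias. Their second paper (2025b) analyzes subsampled natural gradients from this viewpoint. Gruhlke, Nouy and Trunschke (2024) study the bias of sampled projections, and Dereziński et al. (2021) that of inverted sample matrices. The negative examples in this literature concern particular matrices. Bound (2) holds for every basis in a broad class, and it is attained.

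That sample weights do not affect a minimum-norm interpolant is a classical fact. Its role in deep learning is studied by Byrd and Lipton (2019) and Zhai et al. (2023). Theorem 1 applies this fact to the NPDG systems. Interpolation of function values with a nearly minimal number of weights is treated by Baum (1988), Bombari et al. (2022), and Madden and Thrampoulidis (2024). Lemma 3 treats values and gradients together, and borrows Baum's idea of assigning a group of points to each neuron. The bump-function and covering arguments we use are standard in approximation theory.

This paper is organized as follows. Section 2 derives the sampled iteration. Section 3 states the lower bounds, and Section 4 gives a matching algorithm. Section 5 contains examples, and Section 6 discusses the scope of the results. The proofs are in the Appendix.

## 2 Derivation of the sampled NPDG method

### 2.1 Loss functional and precondition matrices

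Let $\Omega\subset\mathbb R^d$ be a bounded domain, and let $A(x)$ be symmetric positive definite. For $\mu\in\{0,1\}$ we consider
$$\mu(u-f)-\nabla\cdot(A\nabla u)=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega. \tag{4}$$
For $\mu=0$ this is (1), and we precondition with $\mathcal M_p=\mathcal M_d=\sqrt A\nabla$, as in the a priori analysis of Liu, Osher and Li. For $\mu=1$ we use $(\mathrm{Id},\sqrt A\nabla)$, which extends their Example 2.

A *batch* consists of interior nodes $X_1,\dots,X_N$ with weights $w_i>0$, together with $N_b$ boundary nodes and a boundary form $\langle\cdot,\cdot\rangle_\partial$. This form is symmetric and positive semidefinite, and it depends only on values and tangential gradients at the boundary nodes. The sampled $L^2(\partial\Omega)$ and $H^1(\partial\Omega)$ products are both allowed.

Write $j_xv=(v(x),\nabla v(x))$ for the *jet* of $v$ at $x$. Define a sampling map $S$, a block diagonal matrix $W$ and a vector $F$ as follows.

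| | $i$-th block of $Sv$ | $i$-th block of $W$ | $i$-th block of $F$ |
|---|---|---|---|
| $\mu=0$ | $\nabla v(X_i)$ | $w_iA(X_i)$ | $0$ |
| $\mu=1$ | $j_{X_i}v$ | $w_i\,\mathrm{diag}(1,A(X_i))$ | $(f(X_i),0)$ |

For $\nu,\lambda>0$, the sampled saddle point functional is
$$\widehat{\mathscr E}(u,\varphi,\psi)=(Su-F)^\top WS\varphi-\frac\nu2(S\varphi)^\top WS\varphi+\lambda\Big(\langle u-g,\psi\rangle_\partial-\frac\nu2\langle\psi,\psi\rangle_\partial\Big).$$
Parametrize the three functions as $u_\theta,\varphi_\eta,\psi_\xi$. Set $J_p=\partial_\theta Su_\theta$, $J_d=\partial_\eta S\varphi_\eta$ and $Q_{kl}=\langle\partial_{\theta_k}u_\theta,\partial_{\theta_l}u_\theta\rangle_\partial$. The Gram matrices are
$$M_p=J_p^\top WJ_p+\lambda Q,\qquad M_d=J_d^\top WJ_d,\qquad (M_{bdd})_{kl}=\lambda\langle\partial_{\xi_k}\psi_\xi,\partial_{\xi_l}\psi_\xi\rangle_\partial .$$

### 2.2 The iteration

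One iteration uses one batch throughout:
$$\begin{aligned}
\eta^{n+1}&=\eta^n+\tau_\varphi M_d^\dagger\nabla_\eta\widehat{\mathscr E}(u_{\theta^n},\varphi_{\eta^n},\psi_{\xi^n}),&\quad \widetilde\varphi&=\varphi_{\eta^{n+1}}+\omega(\varphi_{\eta^{n+1}}-\varphi_{\eta^n}),\\
\xi^{n+1}&=\xi^n+\tau_\psi M_{bdd}^\dagger\nabla_\xi\widehat{\mathscr E}(u_{\theta^n},\varphi_{\eta^n},\psi_{\xi^n}),&\widetilde\psi&=\psi_{\xi^{n+1}}+\omega(\psi_{\xi^{n+1}}-\psi_{\xi^n}),\\
\theta^{n+1}&=\theta^n-\tau_uM_p^\dagger\nabla_\theta\widehat{\mathscr E}(u_{\theta^n},\widetilde\varphi,\widetilde\psi).
\end{aligned}\tag{5}$$
Here $\dagger$ is the Moore–Penrose inverse. This is Algorithm 2 of Liu, Osher and Li with the linear systems solved exactly.

A *design* is a choice of parametrizations, initial parameters, hyperparameters and batches. It may be random, and the hyperparameters may vary with $n$. It may not depend on $A$.

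## 3 Lower bounds for the sampled NPDG method

We write $|v|_1=\|\nabla v\|_{L^2(\Omega)}$. The *model problem* is (1) on the unit ball, with $g=x_1$ and $A\in\mathcal A^r$. The $C^r$ norm is taken with respect to the operator norm, so $\frac12I\preceq A\preceq\frac32I$. Positive constants $c,C$ depend only on $d$ and $r$, unless stated otherwise.

### 3.1 Interpolation removes the coefficient

We use the following interpolation condition, which does not involve $A$.

**(I)** The matrix $J_d$ is onto, and the restriction of $J_p$ to $\ker Q$ is onto.

**Theorem 1 (Invariance).** *Fix $\mu,f,g$ and a realization of a design, with arbitrary differentiable parametrizations. Suppose that (I) holds at every iteration of (5) for one coefficient field. Then the sequence $(\theta^n,\eta^n,\xi^n)_{n\ge0}$ is the same for all coefficient fields.*

The proof is given in Appendix B. If the hypothesis holds almost surely, the triangle inequality gives, for any two fields and every $n$,
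$$\max_{A\in\{A_0,A_1\}}\mathbb E\,|u_{\theta^n}-u_A|_1\ \ge\ \tfrac12|u_{A_0}-u_{A_1}|_1. \tag{6}$$

### 3.2 A sharp lower bound for linear combinations of basis functions

An *analytic linear design of batch size $N$* has the following properties.

- The trial function is $u_\theta=u^0+\sum_{k=1}^m\theta_ku_k$, with $m$ arbitrary. All these functions lie in $C^1(\overline\Omega)$, and the $u_k$ are real-analytic in $\Omega$.
- The test function $\varphi_\eta$ is a linear combination of Lipschitz functions vanishing on $\partial\Omega$. Their span contains $\zeta u_1,\dots,\zeta u_m$, for some Lipschitz function $\zeta$ that is positive in $\Omega$. The model $\psi_\xi$ is arbitrary.
- Each batch has $N_b\le N$. Given its boundary nodes, its interior nodes have a joint density on $\Omega^N$.

This covers polynomials, trigonometric and Gaussian bases, and random tanh or softplus features. The second property mirrors the Dirichlet experiments of Liu, Osher and Li on the cube, where the test network is the trial architecture times a cutoff. If the $u_k$ vanish on $\partial\Omega$, one may take $\zeta\equiv1$.

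**Theorem 2 (Batch-size barrier).** *For the model problem, every analytic linear design of batch size $N$ satisfies*
$$\sup_{A\in\mathcal A^r}\mathbb E\,|u_{\theta^n}-u_A|_1\ \ge\ cN^{-r/d}\qquad\text{for every }n\ge0 .$$
*The same bound holds for any weighted average of the iterates with weights independent of $A$.*

We prove Theorem 2 in Appendix C.2. Counting dimensions is not enough, because a space of huge dimension can fail to interpolate gradients. We show that any such space has a subspace of codimension $O(N)$ that satisfies a first-order linear equation, and that this obstructs approximation.

### 3.3 Lower bounds for deep networks

We now use the multilayer perceptrons (MLPs) of Appendix A, with tanh or softplus activation.

**Lemma 3 (Interpolation of jets).** *Consider an MLP $v_\theta$ with $L\ge2$ hidden layers of width $h$. Let $x^{(1)},\dots,x^{(N')}\in\mathbb R^d$ be distinct, with $1\le N'\le h\lfloor h/(d+1)\rfloor$. Then the Jacobian of $\theta\mapsto(j_{x^{(i)}}v_\theta)_{i\le N'}$ is onto for almost every $\theta$.*

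For $L=2$ the network has $h^2+(d+3)h+1$ parameters, so the range of $N'$ is asymptotically optimal as $h/d\to\infty$.

A *generic network design of width $h$* has the following properties.

- The functions $u_\theta$ and $\varphi_\eta/\zeta$ are MLPs with $L\ge2$ hidden layers of width $h$. The function $\psi_\xi$ is an MLP of any size with the same activation.
- The nodes of each batch are distinct, and the cutoff $\zeta$ is positive and differentiable at the interior nodes. The batches are otherwise arbitrary.
- The initial parameters have a density.
- The hyperparameters are prescribed, except that the step sizes are multiplied by random factors with atomless laws, which may be arbitrarily close to $1$. Either **(a)** every step size at every iteration has its own factor, or **(b)** the activation is tanh and a single factor is common to all.
- The batch sequence, the initial parameters and the factors are mutually independent.

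Case (b) covers constant step sizes.

**Theorem 4 (Deep networks).** *Consider a generic network design of width $h$.*

*(i) If (3) holds, then for equation (4) the sequence of iterates is almost surely the same for all coefficient fields.*

*(ii) For the model problem, let $h$ be arbitrary, $N_b\le N$, $R\ge2$ and $n\ge0$. There is $A\in\mathcal A^r$ such that*
$$\mathbb P\Big(\|\theta^n\|_\infty\le R\ \text{ and }\ |u_{\theta^n}-u_A|_1\le c\,\big(N\log(NR)\big)^{-r/d}\Big)\le\frac12 .$$
*Here $c>0$ depends only on $d$, $r$, $L$ and the activation.*

Lemma 3 and Theorem 4 are proved in Appendices C.3 and C.4.

## 4 Algorithm attaining the lower bound

Let $\mathcal P_p$ be the polynomials of total degree at most $p$, and let $V_p=(1-|x|^2)\mathcal P_p$. We use Tchakaloff's theorem (Bayer and Teichmann, 2006): there is a rule with positive weights and at most $\dim\mathcal P_k$ nodes in $\Omega$ that integrates $\mathcal P_k$ exactly.

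**Algorithm 1** (for $N\ge\binom{d+5}d$).

1. Let $p\ge1$ be the largest integer with $\dim\mathcal P_{3p+2}\le N$.
2. Take $u^0=x_1$, use one basis of $V_p$ for both trial and test functions, and set $N_b=0$.
3. Take a Tchakaloff rule for $\mathcal P_{3p+2}$. Repeat nodes and split their weights to obtain exactly $N$ nodes.
4. At each iteration, move every node independently and uniformly within a small ball in $\Omega$. Choose the radius so that the resulting rule $\widehat I$ always satisfies
$$\Big|\widehat I(P)-\int_\Omega P\Big|\le\tfrac12p^{-r}\|P\|_{L^1(\Omega)}\qquad\text{for all }P\in\mathcal P_{3p+2}. \tag{7}$$
5. Run (5) with $\nu=\omega=\tau_u=1$ and $\tau_\varphi=\frac12$.

The radius in step 4 exists by continuity, since $\mathcal P_{3p+2}$ is finite-dimensional. The result is an analytic linear design with $\zeta\equiv1$.

**Theorem 5 (Attainment).** *For the model problem, Algorithm 1 satisfies $|u_{\theta^n}-u_A|_1\le CN^{-r/d}$ for every $A\in\mathcal A^r$ and every $n\ge1$.*

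The proof is in Appendix D. Theorems 2 and 5 together give (2).

## 5 Examples

### 5.1 Constant coefficients and quadratic solutions

Let $\Omega$ be the unit ball, $d\ge2$. Let $\Sigma$ be diagonal, with $\lfloor d/2\rfloor$ entries equal to $1$, as many equal to $-1$, and one zero entry if $d$ is odd. Put $\beta=\mathrm{tr}(\Sigma^2)/d\ge\frac23$ and
$$A_\pm=I\pm\tfrac12\Sigma,\qquad g=x^\top\Sigma x,\qquad u_\pm=x^\top\Sigma x\pm\tfrac\beta2(1-|x|^2).$$
Then $\nabla\cdot(A_\pm\nabla u_\pm)=\pm\mathrm{tr}(\Sigma^2)\mp\beta d=0$, so $u_\pm$ solves (1). Writing $m_2=\int_\Omega|x|^2$, we have
$$|u_\pm|_1^2=(4\beta+\beta^2)m_2,\qquad \tfrac14|u_+-u_-|_1^2=\beta^2m_2 .$$
Whenever (I) holds almost surely at every iteration, (6) gives
$$\max_\pm\frac{\mathbb E\,|u_{\theta^n}-u_\pm|_1}{|u_\pm|_1}\ \ge\ \sqrt{\frac\beta{4+\beta}}\ \ge\ \frac1{\sqrt7}\qquad\text{for every }n. \tag{8}$$
The matrices $A_\pm$ have the same eigenvalues. Tuning the hyperparameters to the ellipticity constants therefore does not avoid (8).

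### 5.2 A basis with zero approximation error

In this example, take the trial space $\mathcal P_{p+2}$, the test space $V_p$, and the traces of $\mathcal P_{p+2}$ as boundary test space. By Lemma 8 in Appendix D, the inclusion hypotheses of the a priori corollary of Liu, Osher and Li hold. All three of its approximation errors vanish, so under its conditions on the boundary norm and hyperparameters the flow converges exponentially to $u_\pm$.

Now let $p\ge5$ and $(d+1)N\le\dim V_p$, and draw the interior nodes from a density. The Alexander–Hirschowitz theorem (Brambilla and Ottaviani, 2008, Theorem 1.1) states that in this range $\mathcal P_p$ interpolates arbitrary jets at $N$ general points. The same holds for $V_p$, because multiplication by a nonvanishing function is invertible on jets. Since $V_p$ lies in the trial space and vanishes on the boundary, (I) holds almost surely. The sampled algorithm therefore obeys (8).

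### 5.3 Networks of practical size

For $d=10$ and $h=256$, condition (3) reads $N+N_b\le5888$. Every generic network design of this size obeys (8). The ten-dimensional elliptic experiments of Liu, Osher and Li use width $256$ and at most $4000+800$ nodes, so their sizes lie in this range.

## 6 Discussions

In the setting of (2), the batch size sets the attainable accuracy. More basis functions, more iterations and smaller steps cannot improve its order.

The lower bounds require exact solves. They apply to MINRES started from zero and run to termination in exact arithmetic, since it then returns the minimum-norm solution. They do not cover damping or early termination. At parameters satisfying (I), however, an inexact direction depends on $A$ only through its deviation from the exact direction. In that regime the solver tolerance is part of the discretization and cannot simply be sent to zero.

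We also do not cover the splitting $\mathcal M_p=\mathcal M_d=\nabla$, which leaves $A$ outside the preconditioner. Other open cases are sampling driven by the PDE residual, non-analytic bases, and test spaces much smaller than the trial space.

## Appendix A. Multilayer perceptrons

An MLP with $L$ hidden layers of width $h$ is $v_\theta=T_{L+1}\circ\sigma\circ T_L\circ\cdots\circ\sigma\circ T_1$. The maps $T_1:\mathbb R^d\to\mathbb R^h$, $T_2,\dots,T_L:\mathbb R^h\to\mathbb R^h$ and $T_{L+1}:\mathbb R^h\to\mathbb R$ are affine, and $\theta$ collects their coefficients.

The activation is $\tanh\alpha$ or the softplus function $\kappa^{-1}\log(1+e^{\kappa\alpha})$, with fixed $\kappa>0$. Both are real-analytic and non-polynomial, and both have $\sigma'>0$. For tanh we set $\kappa=2$. The derivatives are polynomials in a Möbius function $s$ of $e^{\kappa\alpha}$:
$$\begin{aligned}
\text{tanh:}&\quad s=\frac{e^{\kappa\alpha}-1}{e^{\kappa\alpha}+1},&(\sigma',\sigma'')&=\big(1-s^2,\,-2s(1-s^2)\big);\\
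\text{softplus:}&\quad s=\frac{e^{\kappa\alpha}}{e^{\kappa\alpha}+1},&(\sigma',\sigma'')&=\big(s,\,\kappa s(1-s)\big).
\end{aligned}\tag{9}$$
In each case, the formal substitutions $s\in\{0,1\}$ produce the two pairs $(1,0)$ and $(0,0)$.

## Appendix B. Proof of the invariance Theorem 1

We argue by induction on $n$. Suppose that the current parameters are the same for all $A$, so that (I) holds for all $A$. The Moore–Penrose inverse selects the minimum-norm solution of a solvable system. It thus suffices to show that the systems for $\eta$ and $\theta$ have nonempty solution sets independent of $A$. The update of $\xi$ does not involve $A$.

We have $\nabla_\eta\widehat{\mathscr E}=J_d^\top W\mathbf y$, where $\mathbf y=Su_{\theta^n}-F-\nu S\varphi_{\eta^n}$. Since $J_d$ is onto, $J_d^\top W$ is injective. Hence $M_d\mathbf v=\nabla_\eta\widehat{\mathscr E}$ is equivalent to $J_d\mathbf v=\mathbf y$, which is solvable and free of $A$. Therefore $\eta^{n+1}$, $\widetilde\varphi$ and $\widetilde\psi$ are independent of $A$.

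Let $\mathbf q_k=\langle\partial_{\theta_k}u_\theta,\widetilde\psi\rangle_\partial$. By the Cauchy–Schwarz inequality for $\langle\cdot,\cdot\rangle_\partial$, the vector $\mathbf q$ is orthogonal to $\ker Q$. Thus $\mathbf q\in\operatorname{Ran}Q$. The system for $\theta$ reads
$$J_p^\top W(J_p\mathbf v-S\widetilde\varphi)+\lambda(Q\mathbf v-\mathbf q)=0 .$$
Pairing it with $\mathbf h\in\ker Q$ gives $(J_p\mathbf h)^\top W(J_p\mathbf v-S\widetilde\varphi)=0$. By (I), the vector $J_p\mathbf h$ is arbitrary. The system is therefore equivalent to
$$J_p\mathbf v=S\widetilde\varphi,\qquad Q\mathbf v=\mathbf q .$$
These equations are free of $A$. They are solvable: solve the second, then add an element of $\ker Q$ to satisfy the first. ∎

## Appendix C. Supplementary proofs regarding Section 3

### C.1 Two lemmas

In C.1 and C.2, $\Omega$ is the unit ball.

**Lemma 6.** *There is $\delta_0=\delta_0(d,r)>0$ with the following property. If $z\in C_c^\infty(\Omega)$ and $\|z\|_{C^{r+1}}\le\delta_0$, then $x_1+z=u_A$ for some $A\in\mathcal A^r$.*

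*Proof.* Put $\mathbf p=e_1+\nabla z$. Following the BFGS update formula, set
$$A=I-\frac{\mathbf p\mathbf p^\top}{|\mathbf p|^2}+\frac{e_1e_1^\top}{e_1\cdot\mathbf p}.$$
Then $A\mathbf p=e_1$, which is divergence free. The matrix $A$ is a smooth function of $\mathbf p$ near $e_1$, and it equals $I$ at $\mathbf p=e_1$. Hence $\|A-I\|_{C^r}\le C\delta_0\le\frac12$ for small $\delta_0$. ∎

Let $\mathcal Q=\operatorname{span}\{1,x_1,\dots,x_d,|x|^2\}$, with the Euclidean norm on coefficients.

**Lemma 7.** *Let $\mathbf a=(a_0,a):\Omega\to\mathbb R^{1+d}$ be a measurable field of unit vectors, and put $Dv=a_0v+a\cdot\nabla v$. There is a unit vector $\pi\in\mathcal Q$ with*
$$\int_\Omega a_0\,D\pi=0,\qquad \|D\pi\|_{L^2(\Omega)}\ge c,$$
*where $c>0$ depends only on $d$.*

*Proof.* For a hyperplane $E\subset\mathcal Q$, let $s(E,x)$ be the smallest singular value of $j_x:E\to\mathbb R^{d+1}$. The kernel of $j_x$ on $\mathcal Q$ is spanned by $|\cdot-x|^2$. As $x$ ranges over $\Omega$ these functions span $\mathcal Q$, so they do not all lie in $E$. Thus $s(E,\cdot)$ is not identically zero. The function $s$ is continuous and the set of hyperplanes is compact, so
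$$c_1:=\min_E\int_\Omega s(E,x)^2\,dx>0 .$$

Choose a hyperplane $E$ on which $\pi\mapsto\int a_0D\pi$ vanishes, and an orthonormal basis $\pi_0,\dots,\pi_d$ of $E$. Then
$$\sum_i|D\pi_i(x)|^2=\big|(j_x|_E)^\top\mathbf a(x)\big|^2\ge s(E,x)^2 .$$
After integration, some $\pi_i$ satisfies $\|D\pi_i\|_{L^2}^2\ge c_1/(d+1)$. ∎

### C.2 Proof of Theorem 2

Let $U=\operatorname{span}\{u_1,\dots,u_m\}$. Exactly one of two cases occurs.

**Case 1.** *For every subspace $U'\subseteq U$ of codimension at most $2(d+1)N$, the map $j_x:U'\to\mathbb R^{d+1}$ is onto for some $x\in\Omega$.*

A minor of this map is then a nonzero analytic function of $x$, so the map is onto for almost every $x$.

Fix the boundary nodes of a batch. Let $U_i$ consist of the functions in $U$ whose jets vanish at these nodes and at $X_1,\dots,X_i$. Its codimension is at most $(d+1)(N_b+i)\le2(d+1)N$. By Fubini's theorem, for almost every $(X_1,\dots,X_N)$, each $j_{X_i}$ maps $U_{i-1}$ onto $\mathbb R^{d+1}$. Correcting one node at a time, we see that $U_0$ interpolates arbitrary jets at $X_1,\dots,X_N$.

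Coefficient vectors of functions in $U_0$ lie in $\ker Q$, so $J_p|_{\ker Q}$ is onto. Almost surely $\zeta$ is differentiable at the interior nodes, and multiplication by $\zeta$ is then invertible on jets. Since the test space contains $\zeta U$, the matrix $J_d$ is onto as well. Hence (I) holds almost surely at all iterations.

Fix one nonzero $z$ as in Lemma 6. Apply (6) to $I$ and to the field associated with $z$. The error is at least $|z|_1/2\ge cN^{-r/d}$. Averages of the iterates are also independent of $A$, so they obey the same bound.

**Case 2.** *There is a subspace $U'$ of codimension at most $2(d+1)N$ such that $j_x|_{U'}$ is onto for no $x\in\Omega$.*

Let $K=4(d+1)N$. Choose $K$ disjoint balls $B(x^{(k)},2\rho)\subset\Omega$ with $\rho=cK^{-1/d}$. For a function $v$, write $v^{[k]}(y)=v(x^{(k)}+\rho y)$ for $y\in\Omega$.

For each $k$ and $y$, the jets $j_yv^{[k]}$ with $v\in U'$ form a proper subspace of $\mathbb R^{d+1}$. Let $\mathbf a^k(y)$ be a unit vector orthogonal to it. A measurable choice is the first nonzero column, normalized, of the projector onto the orthogonal complement. Lemma 7 gives an operator $D_k$ and a polynomial $\pi_k$. Put $\chi_k=D_k\pi_k/\|D_k\pi_k\|_{L^2}$ and
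$$\ell_k(v)=\rho^{d/2-1}\int_\Omega\chi_k\,D_kv^{[k]}\,dy,\qquad \ell=(\ell_1,\dots,\ell_K).$$
By construction $\ell$ vanishes on $U'$, so $\dim\ell(U)\le K/2$.

Since $\int\chi_ka_0^k=0$, we may subtract the mean of $v^{[k]}$ in the definition of $\ell_k$. Poincaré's inequality gives
$$|\ell_k(v)|\le C\rho^{d/2-1}\|\nabla v^{[k]}\|_{L^2(\Omega)}=C\|\nabla v\|_{L^2(B(x^{(k)},\rho))}.$$
The balls are disjoint, so
$$|\ell(v)|\le C|v|_1 . \tag{10}$$

Fix $\vartheta\in C_c^\infty(B(0,2))$ equal to $1$ on $\Omega$. For $\varepsilon\in\{\pm1\}^K$, define
$$z_k(x)=\delta\rho^{r+1}(\vartheta\pi_k)\Big(\frac{x-x^{(k)}}\rho\Big),\qquad u^\varepsilon=x_1+\sum_k\varepsilon_kz_k .$$
The supports are disjoint. For small $\delta=\delta(d,r)$, Lemma 6 shows that each $u^\varepsilon$ equals $u_A$ for some $A\in\mathcal A^r$. Moreover $\ell_k(z_l)=0$ for $k\ne l$, and
$$\ell_k(z_k)=\delta\rho^{r+d/2}\|D_k\pi_k\|_{L^2}\ge c\rho^{r+d/2}.$$

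Let $\Pi$ be the orthogonal projector of $\mathbb R^K$ onto $\ell(U)^\perp$. Averaging over the signs removes the cross terms, so
$$2^{-K}\sum_\varepsilon|\Pi\ell(u^\varepsilon-u^0)|^2\ \ge\ \sum_k\ell_k(z_k)^2\,\Pi_{kk}\ \ge\ c\rho^{2r+d}\,\frac K2\ \ge\ c\rho^{2r}.$$
Choose $\varepsilon$ attaining at least the average. By (10), for every $\theta$,
$$C|u_\theta-u^\varepsilon|_1\ \ge\ |\Pi\ell(u_\theta-u^\varepsilon)|\ =\ |\Pi\ell(u^0-u^\varepsilon)|\ \ge\ cN^{-r/d}.$$
This covers all iterates and their averages. ∎

### C.3 Proof of Lemma 3

The Gram determinant of the rows of the Jacobian is analytic in $\theta$, so it suffices to find one $\theta$ at which it is nonzero. Let $y(x)\in\mathbb R^h$ be the output of hidden layer $L-1$. Partition the points into groups $G_1,\dots,G_h$, possibly empty, each of size at most $\lfloor h/(d+1)\rfloor$.

**Step 1.** We choose the parameters of $y$ so that:

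- **(P1)** the components of $y$ interpolate arbitrary jets on each group;
- **(P2)** the vectors $y(x^{(1)}),\dots,y(x^{(N')})$ are linearly independent over $\mathbb Q$.

The functions $\sigma(a\cdot x+b)$ span all jets at any finite set of distinct points. We recall the standard argument (Pinkus, 1999). Suppose that a linear functional $\Lambda$ of these jets annihilates all such functions. Differentiating in $a$ at $a=0$ gives $\sigma^{(|\gamma|)}(b)\Lambda(x^\gamma)=0$ for all multi-indices $\gamma$ and all $b$. Since $\sigma$ is not a polynomial, $\Lambda$ annihilates all polynomials, so $\Lambda=0$.

Since $h\ge d+1$, we can choose the first $L-2$ layers so that their first $d$ outputs are $\sigma\circ\cdots\circ\sigma(x_i)$, $i\le d$. This map is injective and has an invertible derivative. Thus the possible units of layer $L-1$ also span all jets at our points.

It follows that each of the following holds for some parameter value: (P1) for one given group, and $\sum_in_iy(x^{(i)})\ne0$ for one given nonzero integer vector $(n_i)$. Each of these conditions therefore fails only on the zero set of a nonzero analytic function. There are countably many conditions, so almost every parameter satisfies them all. Fix such a $y$.

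**Step 2.** Set the output weights to $1$ and the remaining biases to $0$, so that $v_\theta=\sum_{k\le h}\sigma(a_k\cdot y)$ with $a_k\in\mathbb R^h$. Then
$$\partial_{a_{kl}}v_\theta=\sigma'(a_k\cdot y)\,y_l,\qquad \nabla\partial_{a_{kl}}v_\theta=\sigma'(a_k\cdot y)\nabla y_l+\sigma''(a_k\cdot y)\,y_l\,\nabla(a_k\cdot y).$$
Let $\mathsf J$ be the Jacobian of the jets with respect to the $a_{kl}$. By (9), $\det(\mathsf J\mathsf J^\top)=P(a,s)$, where $P$ is a polynomial in the $a_{kl}$ and in $s_{ik}=s(a_k\cdot y(x^{(i)}))$.

Treat the $s_{ik}$ as independent variables. Substitute values for which $(\sigma',\sigma'')=(1,0)$ when $x^{(i)}\in G_k$, and $(\sigma',\sigma'')=(0,0)$ otherwise. Then $\mathsf J$ becomes block diagonal. Its $k$-th block consists of the jets of $y$ on $G_k$, and it is onto by (P1). Hence $P$ is not the zero polynomial.

**Step 3.** Each $s_{ik}$ is a Möbius function of $E_{ik}=\exp(\kappa\,a_k\cdot y(x^{(i)}))$. Clearing denominators turns $P$ into a nonzero polynomial in $a$ and $E$. As a function of $a$, this polynomial equals
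$$\sum_{(n_{ik})}P_n(a)\exp\Big(\kappa\sum_ka_k\cdot\sum_in_{ik}\,y(x^{(i)})\Big),$$
a finite sum over integer arrays with polynomials $P_n$ that are not all zero. By (P2), distinct arrays give distinct linear forms in the exponent. Exponentials of distinct linear forms are linearly independent over the polynomials. The sum is therefore nonzero for some $a$, and there $\mathsf J$ is onto. ∎

### C.4 Proof of Theorem 4

**Part (i).** Condition on the batch sequence. By Theorem 1, it suffices to verify (I) along the trajectory for $A=I$.

To each batch associate two Gram determinants of jet Jacobians: that of $u_\theta$ at all its nodes, and that of $\varphi_\eta/\zeta$ at its interior nodes. If both are nonzero, then (I) holds for this batch. Let $\mathcal F$ be the countable family of these determinants over all batches. By Lemma 3 they are nonzero analytic functions, so almost surely none vanishes at the initial parameters.

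*Case (a).* Suppose that no member of $\mathcal F$ vanishes at the current parameters. The next update of $\eta$ or $\theta$ moves along a line that is determined before its own random factor is used. On this line each member of $\mathcal F$ is analytic and not identically zero. Only countably many values of the factor therefore hit a zero. The factor is independent and atomless, so this has probability zero. Induction completes this case.

*Case (b).* For each batch and each of the three Gram matrices $M$, let $k$ be the largest rank of $M$ over all parameter values. Let $e_i(M)$ be the $i$-th elementary symmetric function of its eigenvalues, which is a polynomial in its entries. Add $e_k(M)$ to $\mathcal F$. It is again a nonzero analytic function, so almost surely no member of the enlarged family vanishes initially. Fix such initial parameters.

Each gradient in (5) lies in the range of its Gram matrix, by the least squares form of the systems in Appendix B. If $e_k(M)\neq0$ and $\mathbf w\in\operatorname{Ran}M$, the Cayley–Hamilton theorem on $\operatorname{Ran}M$ gives
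$$M^\dagger\mathbf w=\frac1{e_k(M)}\sum_{i=0}^{k-1}(-1)^ie_{k-1-i}(M)\,M^i\mathbf w . \tag{11}$$
Let $t$ be the common factor, and define formal iterates for complex $t$ by using (11) in (5). Each is obtained by finitely many sums, products, evaluations of tanh, and divisions by members of $\mathcal F$ evaluated at earlier iterates.

Call a function of $t$ *admissible* if it is real at $t=0$ and holomorphic on an open set that contains $0$ and has countable complement in $\mathbb C$. Such a set is connected. An admissible function therefore takes any value other than its value at $0$ only countably often. Consequently, admissibility is preserved by:

- sums and products;
- division by an admissible function that is nonzero at $0$;
- composition with tanh, whose poles form a closed countable set of non-real numbers.

At $t=0$ every iterate equals the initial parameter. By induction, every formal iterate is admissible, and every member of $\mathcal F$ evaluated at it is admissible and nonzero at $0$. For all real $t$ outside a countable set, all these quantities are defined and these members of $\mathcal F$ are nonzero. For such $t$ the formal iterates are the true iterates, and (I) holds throughout. The law of $t$ is atomless, which proves (i).

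**Part (ii).** Constants may now also depend on $L$ and the activation.

Suppose first that (3) holds. Take the two fields from Case 1 of C.2, whose solutions are at distance $|z|_1$. By (i) the iterates coincide almost surely. For small $c$, the events in the statement for these two fields are then disjoint up to a null set. One of them has probability at most $\frac12$.

If (3) fails, then $h^2\le CN$, and the network has at most $CN$ parameters. On the cube $\|\theta\|_\infty\le R$, the chain rule shows that $\theta\mapsto u_\theta$ is Lipschitz for $|\cdot|_1$, with constant at most $(NR)^C$. For $0<\epsilon<1$, these networks therefore have an $\epsilon$-net of size at most $\exp(CN\log(NR/\epsilon))$.

For $K\ge8$, form the functions $u^\varepsilon$ of C.2 on $K$ balls, now with $\pi_k=1$. The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) provides at least $2^{K/8}$ sign vectors that differ pairwise in at least $K/8$ places. The corresponding solutions are $5\epsilon$-separated in $|\cdot|_1$, with $\epsilon=cK^{-r/d}$.

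If each of them were within $\epsilon$ of a network, they would be within $2\epsilon$ of distinct elements of the net. This would force $K\le CN\log(NRK)$, which is false for $K=\lceil C'N\log(NR)\rceil$ with $C'$ large. Hence some $u_A$ is farther than $\epsilon$ from every network with $\|\theta\|_\infty\le R$. For this $A$ the event is empty. ∎

## Appendix D. Proof of Theorem 5

We need a classical property of the ball.

**Lemma 8.** *Let $A$ be constant and $P\in\mathcal P_{p+2}$. The solution $\mathcal TP\in H_0^1(\Omega)$ of $\nabla\cdot(A\nabla\mathcal TP)=\nabla\cdot(A\nabla P)$ belongs to $V_p$.*

*Proof.* The map $v\mapsto\nabla\cdot(A\nabla v)$ from $V_p$ to $\mathcal P_p$ is injective, by uniqueness for the Dirichlet problem. The two spaces have equal dimension, so it is onto. ∎

*Proof of Theorem 5.* Let $A\in\mathcal A^r$. Elliptic regularity gives $\|u_A\|_{H^{r+1}}\le C$ (Gilbarg and Trudinger, 2001, Theorems 8.12 and 8.13). We use the classical Jackson estimates, after extension to a cube; for the Sobolev version see Canuto and Quarteroni (1982). They give $P\in\mathcal P_{p+2}$ and a matrix $A_p$ with entries in $\mathcal P_p$ such that
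$$|u_A-x_1-P|_1\le Cp^{-r},\qquad \|A-A_p\|_{L^\infty}\le Cp^{-r}.$$
For the Laplacian, $\mathcal T$ is the $|\cdot|_1$-orthogonal projection onto $H_0^1$, and it fixes $u_A-x_1$. By Lemma 8, the function $u_p=x_1+\mathcal TP$ lies in $x_1+V_p$ and satisfies $|u_p-u_A|_1\le Cp^{-r}$.

Fix a batch and put $\widehat a(u,v)=\widehat I(\nabla u^\top A\nabla v)$. By (7),
$$\tfrac12|v|_1^2\le\widehat I(|\nabla v|^2)\le\tfrac32|v|_1^2\qquad\text{for }v\in\mathcal P_{p+2}.$$
Hence $\widehat a(v,v)\ge\frac14|v|_1^2$ on $V_p$. There is thus a unique $\widehat u\in x_1+V_p$ with $\widehat a(\widehat u,v)=0$ for all $v\in V_p$.

As in Strang's lemma, for $v\in V_p$ we write
$$\begin{aligned}\widehat a(u_p,v)={}&\widehat I\big(\nabla u_p^\top(A-A_p)\nabla v\big)+\Big(\widehat I-\int_\Omega\Big)\big(\nabla u_p^\top A_p\nabla v\big)\\&+\int_\Omega\nabla u_p^\top(A_p-A)\nabla v+\int_\Omega\nabla(u_p-u_A)^\top A\nabla v .\end{aligned}$$
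Each term is at most $Cp^{-r}|v|_1$ in absolute value. For the second term we use (7), since its integrand has degree at most $3p+2$. Taking $v=u_p-\widehat u$ gives $|u_p-\widehat u|_1\le Cp^{-r}$. Since $p\ge cN^{1/d}$, we obtain $|\widehat u-u_A|_1\le CN^{-r/d}$.

It remains to follow one iteration from $(u,\varphi)$. Both Gram matrices equal the matrix of $\widehat a$ on $V_p$. The dual direction is therefore the function $u-\widehat u-\varphi$, and the primal direction is $\widetilde\varphi$. With the hyperparameters of Algorithm 1,
$$\varphi^+=\varphi+\tfrac12(u-\widehat u-\varphi),\qquad\widetilde\varphi=2\varphi^+-\varphi=u-\widehat u,\qquad u^+=u-\widetilde\varphi=\widehat u .$$
Every iterate with $n\ge1$ thus equals the function $\widehat u$ of the latest batch. ∎
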